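\documentclass[10pt,a4paper]{article}
\usepackage[margin=2.2cm]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,booktabs}
\usepackage{algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\numberwithin{equation}{section}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\Svar}{\mathcal{S}_2^{\mathrm{var}}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}

\title{Learning Sparse Additive Models with Interactions by Majority Vote}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
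Let $f:[-1,1]^d\to\mathbb{R}$ be a sum of univariate terms indexed by $\cS_1$ and bivariate terms indexed by $\cS_2$. Suppose that at most $k$ variables occur, each in at most $\rho_m$ pairs. Tyagi, Kyrillidis, G\"artner and Krause showed that $\cS_1$ and $\cS_2$ can be recovered efficiently from $O(k\rho_m(\log d)^3)$ point queries, and from $O(k\rho_m(\log d)^2)$ by a second method. Their proofs, and a later one by Tyagi and Vyb\'iral, rest on compressed sensing. We give an elementary, self-contained proof. It takes a four-point difference of $f$ across two small random sets of variables, and decides each pair by a majority vote. The same argument handles exact values, bounded noise and Gaussian noise, and it lowers the number of queries to $O(k\rho_m\log d)$ in all three settings.
\end{abstract}

\section{Introduction}
Smoothness alone does not allow a function of many variables to be learned from few samples. One structure that does is a decomposition into a few terms of one or two variables each:
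\begin{equation}\label{eq:intro}
f(x_1,\dots,x_d)=\sum_{p\in\cS_1}\phi_p(x_p)+\sum_{(l,l')\in\cS_2}\phi_{(l,l')}(x_l,x_{l'}).
\end{equation}
Let $k\ll d$ bound the number of variables that occur, and let $\rho_m$ bound the number of pairs that share a variable. When $\cS_1$ and $\cS_2$ are given, only approximation problems in dimensions one and two remain. The high-dimensional task is to find these sets from point queries.

Suppose that the first derivative of each univariate term is bounded away from zero on some interval, and the mixed derivative of each bivariate term on some box. The main theorem of Tyagi, Kyrillidis, G\"artner and Krause \cite[Theorem 4]{TKGK} shows that a polynomial-time algorithm then finds both sets, with high probability, from $O(k\rho_m(\log d)^3)$ queries. A second algorithm \cite[Theorem 8]{TKGK} needs $O(k\rho_m(\log d)^2)$. Both tolerate small bounded noise. Under Gaussian noise they need $O(\rho_m^5k^2(\log d)^4)$ and $O(\rho_m^5k^5(\log d)^3)$ queries respectively.

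\subsection{Our contributions}
We prove this recovery guarantee by means of a different and simpler algorithm.
\begin{enumerate}
\item Algorithm \ref{alg:vote} recovers $\cS_1$ and $\cS_2$ from $O(k\rho_m\log d)$ queries made in two rounds (Theorem \ref{thm:main}). The proof uses the fundamental theorem of calculus, the union bound and Markov's inequality.
\item The same proof gives the same order of queries under bounded noise and under Gaussian noise (Theorem \ref{thm:noise}). The tolerated noise level does not depend on $k$, $\rho_m$ or $d$.
\item For the phase that finds $\cS_1$, the statement in \cite{TKGK} has a slightly smaller logarithm and an exponentially small failure probability. A short tree search gives these refinements too (Theorem \ref{thm:walk}). It is not needed for the bounds above.
\end{enumerate}
Section \ref{sec:disc} checks that the query counts, failure probabilities and noise levels of \cite[Theorems 4--6 and 8--10]{TKGK} are all attained, up to absolute constants.

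\subsection{Related work}
\paragraph{Learning additive models from queries.}
Sparse additive models without interactions were treated in \cite{TGK} by compressed sensing of gradients. The paper \cite{TKGK} extends this to Hessians. It combines Taylor remainder estimates, tuned step sizes and perfect hash families with recovery theorems for $\ell_1$ minimization \cite{Woj,CCG}.

The closest earlier work, and the simplest earlier proof that we know, is by Tyagi and Vyb\'iral \cite{TV}. They replace numerical differentiation by an exact four-point identity. That idea is theirs, and our Lemma \ref{lem:identity} is in essence a special case of \cite[Lemma 2]{TV}. They still run through a hash family and solve a compressed sensing problem with bilinear measurements at every grid point. These are the steps that we remove. Four-point differences also serve as interaction tests in \cite{BW,Ren}.

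\paragraph{Group testing.}
Our combinatorial tools are known. Lemma \ref{lem:isolate} is a bipartite form of an estimate of Angluin and Chen \cite{AC} for learning a hidden graph; see \cite[Lemma 1]{AB} and \cite{LFS}. Deciding each item by a vote among the pools containing it is the principle behind CountSketch \cite{CCF} and the noisy group testing decoder of \cite{CCJS}. The search in Section \ref{sec:walk} adapts the backtracking walk of Feige et al.\ \cite{FRPU}. Related tree searches appear in noisy group testing \cite{TS} and in variable selection \cite{CCK}. Erginbas et al.\ \cite{EKPR} use group testing to learn sparse polynomials on the Boolean cube from adaptive queries. What we add is the observation that such tools suffice for \eqref{eq:intro}, although its terms are nonlinear and can cancel one another.

\subsection{Overview of methods used}
Take disjoint sets $\cA,\cB$ of variables. Set those in $\cA$ to $s$, those in $\cB$ to $t$, and all others to zero. The mixed difference in $(s,t)$ removes every term of $f$ except the interactions between $\cA$ and $\cB$.

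Now choose $\cA,\cB$ at random, with density a small multiple of $1/\sqrt{k\rho_m}$. Given that $l\in\cA$ and $l'\in\cB$, it is unlikely that any other interaction joins the two sets. The difference then tells us directly whether $l$ and $l'$ interact. Each choice of $\cA,\cB$ thus casts a mostly correct vote on all of $\cA\times\cB$ at once. After $O(k\rho_m\log d)$ choices, every pair has enough votes.

\paragraph{Outline of the paper.}
Section \ref{sec:setup} fixes the model. Section \ref{sec:vote} presents the voting scheme, and Section \ref{sec:walk} the refinement for $\cS_1$. Section \ref{sec:disc} compares the results with \cite{TKGK,TV}, and Section \ref{sec:concl} concludes. The appendices contain all proofs.

\section{Notation and problem setup}\label{sec:setup}
\paragraph{Notation.}
We write $[d]=\{1,\dots,d\}$, where $d\ge2$, and $\one_\cA$ for the indicator vector of $\cA\subseteq[d]$. Logarithms without a subscript are natural.

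\paragraph{Model.}
Let $\cS_2$ be a set of pairs $(l,l')$ with $1\le l<l'\le d$, and let $\Svar$ be the set of variables in these pairs. Let $\cS_1$ be a subset of $\cP:=[d]\setminus\Svar$. On $[-1,1]^d$ we consider
\begin{equation}\label{eq:model}
f(\mathbf{x})=c+\sum_{p\in\cS_1\cup\Svar}\phi_p(x_p)+\sum_{(l,l')\in\cS_2}\phi_{(l,l')}(x_l,x_{l'}).
\end{equation}
The terms $\phi_p$ with $p\in\Svar$ are arbitrary and may vanish. This includes the normal form \cite[(2.4)]{TKGK}, in which $\cS_1$ and $\Svar$ are also disjoint.

We are given integers $1\le\rho_m\le k\le d$ such that $|\cS_1\cup\Svar|\le k$ and no variable lies in more than $\rho_m$ pairs. Put
\[
k_1=k-|\Svar|,\qquad d_1=|\cP|,\qquad\text{so that}\qquad |\cS_1|\le k_1\le d_1 .
\]
We are also given $D_1,D_2>0$ and $\lambda_1,\lambda_2\in(0,2]$ for which the following hold.

\begin{assumption}\label{as:one}
For $p\in\cS_1$, the function $\phi_p$ is $C^1$, and $|\phi_p'|\ge D_1$ on some closed interval of length $\lambda_1$ in $[-1,1]$.
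\end{assumption}
\begin{assumption}\label{as:two}
For $(l,l')\in\cS_2$, the function $\phi_{(l,l')}$ is $C^2$, and $|\partial_l\partial_{l'}\phi_{(l,l')}|\ge D_2$ on some product of two closed intervals of length $\lambda_2$ in $[-1,1]$.
\end{assumption}
Both follow from Assumptions 2--4 of \cite{TKGK}.

\paragraph{Goal.}
The function $f$ is fixed and unknown. We may query it anywhere in $[-1,1]^d$, and must output $\cS_1$ and $\cS_2$ exactly.

\section{Sampling scheme for the general overlap case}\label{sec:vote}
The scheme first finds $\cS_2$, which determines $\cP$ and $k_1$, and then finds $\cS_1$. We describe both phases together, indexing them by the order $r\in\{1,2\}$ of the terms sought. The set $\cC_r$ of \emph{candidates} and its subset $\cE_r$ of \emph{active} candidates are
\begin{align*}
\cC_1&=\cP, & \cE_1&=\cS_1,\\
\cC_2&=\{(l,l')\in[d]^2:l\ne l'\}, & \cE_2&=\{(l,l'):(l,l')\in\cS_2\text{ or }(l',l)\in\cS_2\}.
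\end{align*}
Thus $|\cE_1|\le k_1$ and $|\cE_2|\le k\rho_m$.

\subsection{Analysis for noiseless setting}
\paragraph{Pools and differences.}
A \emph{pool} of order $1$ is a set $\cA\subseteq\cP$. A pool of order $2$ is a product $\cA\times\cB$ of disjoint subsets of $[d]$. Their differences are
\begin{align*}
\Delta_\cA(s)&=f(s\one_\cA)-f(\zero),\\
\Delta_{\cA\times\cB}(s,t)&=f(s\one_\cA+t\one_\cB)-f(s\one_\cA)-f(t\one_\cB)+f(\zero).
\end{align*}
To each active candidate we attach the same difference of its own term. For $p\in\cS_1$ and $(l,l')\in\cS_2$, let
\begin{align*}
\psi_p(s)&=\phi_p(s)-\phi_p(0),\\
\psi_{(l,l')}(s,t)=\psi_{(l',l)}(t,s)&=\phi_{(l,l')}(s,t)-\phi_{(l,l')}(s,0)-\phi_{(l,l')}(0,t)+\phi_{(l,l')}(0,0).
\end{align*}

\begin{lemma}\label{lem:identity}
Every pool $\cQ$ of order $r$ satisfies $\Delta_\cQ=\sum_{u\in\cQ\cap\cE_r}\psi_u$.
\end{lemma}

\paragraph{Testing a pool.}
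Let $n_r=\lceil4/\lambda_r\rceil$, and define the $r$-dimensional grid
\[
\cG_r=\{j/n_r:j=-n_r,\dots,n_r\}^r,\qquad |\cG_r|\le(14/\lambda_r)^r .
\]

\begin{lemma}\label{lem:signal}
If Assumption $r$ holds with constants $D$ and $\lambda\ge\lambda_r$, then $\max_{\cG_r}|\psi_u|\ge D(\lambda/4)^r$ for every $u\in\cE_r$.
\end{lemma}

Call a threshold $\tau_r>0$ \emph{admissible} if $\max_{\cG_r}|\psi_u|\ge4\tau_r$ for every $u\in\cE_r$. By Lemma \ref{lem:signal}, we may take
\[
\tau_1=D_1\lambda_1/16,\qquad \tau_2=D_2\lambda_2^2/64 .
\]
To \emph{test} a pool $\cQ$ of order $r$, evaluate $\Delta_\cQ$ on $\cG_r$ using $2^r|\cG_r|$ fresh queries. The test is \emph{positive} if some computed value has magnitude at least $\tau_r$, and \emph{negative} otherwise. By Lemma \ref{lem:identity},
\begin{equation}\label{eq:test}
|\cQ\cap\cE_r|=0\ \Longrightarrow\ \text{negative},\qquad\qquad |\cQ\cap\cE_r|=1\ \Longrightarrow\ \text{positive}.
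\end{equation}
Two or more active candidates may cancel, and we make no claim about that case.

\paragraph{Random pools.}
A random pool of order $1$ contains each element of $\cP$ independently with probability $q_1=1/(10k_1)$. For order $2$, let $\alpha=1/(21\sqrt{k\rho_m})$. Put each variable independently in $\cA$, in $\cB$ or in neither, with probabilities $\alpha$, $\alpha$ and $1-2\alpha$. A given candidate then lies in $\cA\times\cB$ with probability $q_2=\alpha^2$.

\begin{lemma}\label{lem:isolate}
Let $u\in\cC_r$ and let $\cQ$ be a random pool of order $r$. Given that $u\in\cQ$, the probability that $\cQ$ contains an active candidate other than $u$ is at most $1/10$.
\end{lemma}

\begin{algorithm}[ht]
\caption{Estimating $\cS_1,\cS_2$ by majority vote}\label{alg:vote}
\begin{algorithmic}[1]
\State \textbf{Input:} $k,\rho_m,\lambda_1,\lambda_2$; thresholds $\tau_1,\tau_2$; $\delta\in(0,1)$.
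\Function{Vote}{$r$}
\State Draw and test $m_r=\lceil5q_r^{-1}\log(d^r/\delta)\rceil$ independent random pools of order $r$.
\State \Return the candidates that lie in more positive pools than negative pools.
\EndFunction
\State $\widehat{\cS}_2\gets$ the pairs $(l,l')$ with $l<l'$ returned by \textsc{Vote}$(2)$.
\State Compute $\cP$ and $k_1$ from $\widehat{\cS}_2$.
\State $\widehat{\cS}_1\gets$ \textsc{Vote}$(1)$ if $k_1\ge1$, and $\widehat{\cS}_1\gets\emptyset$ otherwise.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:main}
Let $f$ be of the form \eqref{eq:model} and satisfy Assumptions \ref{as:one} and \ref{as:two}. Run Algorithm \ref{alg:vote} with admissible thresholds. With probability at least $1-\delta$ it finds $\widehat{\cS}_2=\cS_2$, using
\[
4|\cG_2|m_2=O\big(\lambda_2^{-2}k\rho_m\log(d/\delta)\big)
\]
queries. Given this, it finds $\widehat{\cS}_1=\cS_1$ with probability at least $1-\delta$, using $O(\lambda_1^{-1}k_1\log(d/\delta))$ further queries. The implied constants are absolute.
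\end{theorem}

\paragraph{Query complexity.}
For fixed $\lambda_1,\lambda_2$ and $\delta=d^{-C}$ with any constant $C>0$, the total is $O(k\rho_m\log d)$.

\paragraph{Computational complexity.}
Writing down a query takes $O(d)$ operations. Decoding keeps one counter per candidate, and each test adds $\pm1$ to at most $d^2$ counters. The running time is therefore polynomial in $d$ and the number of queries.

\subsection{Analysis for noisy setting}
A query now returns $f(\mathbf{x})+z$. Call a test \emph{accurate} if all its computed values are at distance less than $\tau_r$ from the true ones. Accurate tests still satisfy \eqref{eq:test}, so the algorithm can stay as it is.

\begin{theorem}\label{thm:noise}
Theorem \ref{thm:main} remains true if, in the phase of order $r$, either of the following holds.
\begin{enumerate}
\item \emph{Arbitrary bounded noise.} Every error satisfies $|z|<\tau_r/4$. The errors may be chosen adversarially.
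\item \emph{Stochastic noise.} The errors are i.i.d.\ $\mathcal{N}(0,\sigma^2)$ with $\sigma>0$, and each query is replaced by the average of
\[
N_r=\big\lceil8\sigma^2\tau_r^{-2}\log(20|\cG_r|)\big\rceil
\]
repetitions. This multiplies the number of queries in that phase by $N_r$.
\end{enumerate}
\end{theorem}

\paragraph{Query complexity.}
The factor $N_r$ does not involve $k$, $\rho_m$, $d$ or $\delta$. With the other parameters fixed, the total under Gaussian noise is again $O(k\rho_m\log d)$.

\paragraph{Thresholds from smoothness.}
In \cite{TKGK} the noise levels are expressed through a bound $B_3$ on third derivatives, and do not involve $\lambda_1,\lambda_2$. The next lemma supplies thresholds of that form, on the same grids. We need it only for the comparison in Section \ref{sec:disc}.

\begin{lemma}\label{lem:smooth}
Suppose also that the terms indexed by $\cS_1$ and $\cS_2$ are $C^3$, with all third-order derivatives bounded in magnitude by $B_3>0$. Let $h_1=\min\{1,\sqrt{D_1/(2B_3)}\}$ and $h_2=\min\{1,D_2/(4B_3)\}$. Then $\tau_1=D_1h_1/256$ and $\tau_2=D_2h_2^2/128$ are admissible.
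\end{lemma}

\section{Alternate sampling scheme for the univariate terms}\label{sec:walk}
Assume that $\cS_2$ has been found and that $k_1\ge1$. We now replace $\log d$ in the second phase by the logarithm of $d_1/k_1$, and make the failure probability of that phase exponentially small.

To \emph{probe} a set $\cU\subseteq\cP$, test a uniformly random subset of $\cU$ as a pool of order $1$. Place the elements of $\cP$ at distinct leaves of a complete binary tree of depth $L=\max\{1,\lceil\log_2d_1\rceil\}$. For a vertex $v$, let $\cU_v$ be the set of variables at or below $v$ that are not yet in $\widehat{\cS}_1$. The root counts as its own parent.

\begin{algorithm}[ht]
\caption{Estimating $\cS_1$ by a walk on a tree}\label{alg:walk}
\begin{algorithmic}[1]
\State $\widehat{\cS}_1\gets\emptyset$ and $v\gets$ the root.
\For{$m$ steps}
\If{$v$ is a leaf}
\State Add its variable, if any, to $\widehat{\cS}_1$, and move to the parent.
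\Else
\State Probe $\cU_w$ three times for each child $w$ of $v$.
\State Move to a child with a positive probe if there is one, and to the parent otherwise.
\EndIf
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:walk}
Let $\tau_1$ be admissible and let $m\ge9k_1\log_2(16d_1/k_1)$ be an integer. Suppose that the queries are exact, or have errors of magnitude less than $\tau_1/4$. Then Algorithm \ref{alg:walk} makes at most $12|\cG_1|m=O(\lambda_1^{-1}m)$ queries and finds $\widehat{\cS}_1=\cS_1$ with probability at least $1-e^{-m/10}$.

Under i.i.d.\ $\mathcal{N}(0,\sigma^2)$ noise, averaging $\lceil8\sigma^2\tau_1^{-2}\log(12m|\cG_1|/\delta)\rceil$ repetitions of each query gives success probability at least $1-e^{-m/10}-\delta$, for any $\delta\in(0,1)$.
\end{theorem}

\section{Discussion}\label{sec:disc}
We first check that the guarantees of \cite{TKGK} follow. Absolute constants are ignored. Logarithms of ratios are read as at least $1$, in line with the standing assumption $k\ll d$ of that paper.

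\paragraph{Queries and failure probability.}
The numbers of noiseless queries spent on $\cS_2$ are as follows.
\begin{center}
\begin{tabular}{ll}
\toprule
\cite[Theorem 4]{TKGK} & $\lambda_2^{-2}k\rho_m\log(d/k)\log(d/\rho_m)\log d$\\
\cite[Theorem 8]{TKGK} & $\lambda_2^{-2}k\rho_m\log(d^2/(k\rho_m))\log d$\\
Theorem \ref{thm:main} & $\lambda_2^{-2}k\rho_m\log d$\\
\bottomrule
\end{tabular}
\end{center}
The failure bounds for the first two rows include a term $d^{-2C}$, for a hash family of size proportional to $(C+1)\log d$. Taking $\delta=d^{-2C}$ in Theorem \ref{thm:main} matches this with the same dependence on $C$.

For $\cS_1$, both theorems of \cite{TKGK} use of order $\lambda_1^{-1}m$ queries, where $m$ is at least a constant times $k_1\log(d_1/k_1)$. Their failure bound is $e^{-c'm}+e^{-\sqrt{md_1}}$ for an absolute constant $c'>0$. Theorem \ref{thm:walk} gives this.

\paragraph{Arbitrary bounded noise.}
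After its parameters are substituted, \cite[Theorem 5]{TKGK} allows errors of order
\[
\frac{D_2^3}{B_3^2\rho_m^2\sqrt{k}}\quad\text{for }\cS_2,\qquad\qquad \frac{D_1^{3/2}}{\sqrt{B_3k_1}}\quad\text{for }\cS_1 .
\]
In \cite[Theorem 9]{TKGK}, the factor $\sqrt{k}$ becomes $k^2$. With Lemma \ref{lem:smooth}, Theorems \ref{thm:noise} and \ref{thm:walk} allow errors of order
\[
\min\{D_2,\ D_2^3/B_3^2\}\quad\text{for }\cS_2,\qquad\qquad \min\{D_1,\ D_1^{3/2}/\sqrt{B_3}\}\quad\text{for }\cS_1 .
\]
The caps $D_1$ and $D_2$ are implicit in \cite{TKGK}, where the step sizes must keep all queries in a slight enlargement of the cube. Indeed, no algorithm confined to $[-2,2]^d$ can avoid them. The terms $2D_2x_lx_{l'}$ and $2D_1x_p$ satisfy the assumptions for every $B_3$, and errors of size $8D_2$ and $4D_1$ respectively can erase them.

\paragraph{Stochastic noise.}
Theorems 6 and 10 of \cite{TKGK} repeat each query $\sigma^2\varepsilon^{-2}\log(n/\delta)$ times. Here $\varepsilon$ is a tolerated level of bounded noise, $n$ is the number of queries in the phase before repetition, and $\delta$ is the added failure probability. By the preceding paragraph, our repetition counts are at most of this order. For fixed $\sigma,D_r,\lambda_r$, the total falls from $O(\rho_m^5k^2(\log d)^4)$ or $O(\rho_m^5k^5(\log d)^3)$ to $O(k\rho_m\log d)$.

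\paragraph{Comparison with compressed sensing.}
Tyagi and Vyb\'iral \cite{TV} find $\cS_2$ from $O(|\cS_2|\log(d^2/|\cS_2|)\log d)$ queries. They already obtain bounds linear in the sparsity under Gaussian noise, and they also treat H\"older smooth terms and higher orders. Each of their measurements mixes all the interactions that cross a partition of $[d]$, so a sparse recovery theorem is needed to separate them. In our proof, that theorem and the hash family are both replaced by Lemma \ref{lem:isolate} and the estimate \eqref{eq:moment}.

Compressed sensing does give things that voting does not. The bound of \cite{TV} is smaller than ours when $|\cS_2|$ is far below $k\rho_m$, as for a large star. Restricted isometry arguments also yield one design that serves all $f$ at once. Our probabilities refer to a fixed $f$, as do the theorem statements in \cite{TKGK}. Finally, we do not analyze the particular Hessian estimators of \cite{TKGK}, since finding $\cS_1$ and $\cS_2$ does not require them.

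\section{Concluding remarks}\label{sec:concl}
The structure of a sparse additive model with pairwise interactions can be found by thresholding exact differences and counting votes. Smoothness is used only to show that each term is visible on a grid. The terms themselves can afterwards be estimated as in \cite[Section 6]{TKGK}, which needs only the two recovered sets. We have not optimized the numerical constants.

\begin{thebibliography}{99}\small
\bibitem{AB} H. Abasi and N. H. Bshouty. On learning graphs with edge-detecting queries. arXiv:1803.10639, 2018.
\bibitem{AC} D. Angluin and J. Chen. Learning a hidden graph using $O(\log n)$ queries per edge. \emph{J. Comput. System Sci.}, 74, 2008.
\bibitem{BW} A. Bogdanov and B. Wang. Learning and testing variable partitions. arXiv:2003.12990, 2020.
\bibitem{CCJS} C. L. Chan, P. H. Che, S. Jaggi and V. Saligrama. Non-adaptive probabilistic group testing with noisy measurements: near-optimal bounds with efficient algorithms. arXiv:1107.4540, 2011.
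\bibitem{CCF} M. Charikar, K. Chen and M. Farach-Colton. Finding frequent items in data streams. \emph{Theoret. Comput. Sci.}, 312, 2004.
\bibitem{CCK} B. Chen, R. Castro and A. Krause. Joint optimization and variable selection of high-dimensional Gaussian processes. In \emph{ICML}, 2012.
\bibitem{CCG} Y. Chen, Y. Chi and A. J. Goldsmith. Exact and stable covariance estimation from quadratic sampling via convex programming. \emph{IEEE Trans. Inform. Theory}, 61, 2015.
\bibitem{EKPR} Y. E. Erginbas, J. S. Kang, E. Polito and K. Ramchandran. Adaptive sparse M\"obius transforms for learning polynomials. arXiv:2602.06246, 2026.
\bibitem{FRPU} U. Feige, P. Raghavan, D. Peleg and E. Upfal. Computing with noisy information. \emph{SIAM J. Comput.}, 23, 1994.
\bibitem{LFS} Z. Li, M. Fresacher and J. Scarlett. Learning Erd\H{o}s--R\'enyi random graphs via edge detecting queries. arXiv:1905.03410, 2019.
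\bibitem{Ren} Z. Ren, A. Chen, Y. Jin, W. Guo, Y. Liang and Z. Feng. A fast differential grouping algorithm for large scale black-box optimization. arXiv:1905.12192, 2019.
\bibitem{TS} B. Teo and J. Scarlett. Noisy adaptive group testing via noisy binary search. arXiv:2106.12193, 2021.
\bibitem{TGK} H. Tyagi, B. G\"artner and A. Krause. Efficient sampling for learning sparse additive models in high dimensions. In \emph{NIPS}, 2014.
\bibitem{TKGK} H. Tyagi, A. Kyrillidis, B. G\"artner and A. Krause. Algorithms for learning sparse additive models with interactions in high dimensions. arXiv:1605.00609, 2016.
\bibitem{TV} H. Tyagi and J. Vyb\'iral. Learning general sparse additive models from point queries in high dimensions. \emph{Constr. Approx.}, 50, 2019. arXiv:1801.08499.
\bibitem{Woj} P. Wojtaszczyk. $\ell_1$ minimization with noisy data. \emph{SIAM J. Numer. Anal.}, 50, 2012.
\end{thebibliography}

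\appendix
\section{Proofs for Section \ref{sec:vote}}
\subsection{Proof of Lemma \ref{lem:identity}}
Apply the difference to each term of \eqref{eq:model}. For $r=1$, the variables of $\Svar$ are zero at both query points, so only the terms $\phi_p$ with $p\in\cA\cap\cS_1$ survive. For $r=2$, a term of $f(s\one_\cA+t\one_\cB)$ cancels unless it depends on both $s$ and $t$. This leaves the bivariate terms with one variable in $\cA$ and the other in $\cB$. In both cases each surviving term contributes its $\psi_u$. \qed

\subsection{Proof of Lemma \ref{lem:signal}}
A closed interval of length $\lambda$ contains multiples $s<s'$ of $1/n_r$ with $s'-s\ge\lambda-2/n_r\ge\lambda/2$. Choose such points in the interval of Assumption \ref{as:one}, or such points $s<s'$ and $t<t'$ in the two intervals of Assumption \ref{as:two}. The relevant derivative is continuous and nonzero on that interval or box, so it has constant sign there. Hence, for $u\in\cS_1$ and $u\in\cS_2$ respectively,
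\begin{align*}
|\psi_u(s')-\psi_u(s)|&=\Big|\int_s^{s'}\phi_u'\Big|\ge D\lambda/2,\\
|\psi_u(s',t')-\psi_u(s',t)-\psi_u(s,t')+\psi_u(s,t)|&=\Big|\int_s^{s'}\!\!\int_t^{t'}\partial_l\partial_{l'}\phi_u\Big|\ge D(\lambda/2)^2 .
\end{align*}
One of the $2^r$ values on the left therefore has magnitude at least $D(\lambda/4)^r$. Reversed pairs are covered by the symmetry of $\cG_2$. \qed

\subsection{Proof of Lemma \ref{lem:isolate}}
For $r=1$, the union bound gives $k_1q_1=1/10$.

For $r=2$, let $u=(l,l')$ and condition on $l\in\cA$ and $l'\in\cB$. The other variables keep their independent assignments. Any other active candidate in $\cA\times\cB$ has the form $(l,b)$, $(a,l')$ or $(a,b)$, with $a,b\notin\{l,l'\}$. At most $2\rho_m$ active candidates have one of the first two forms, and each lies in the pool with probability $\alpha$. At most $k\rho_m$ have the third form, and each lies in the pool with probability $\alpha^2$. Since $\rho_m\le k$, the total is at most
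\[
2\rho_m\alpha+k\rho_m\alpha^2\le\frac{2}{21}+\frac{1}{441}<\frac1{10}.
\]
This proves the lemma. \qed

\subsection{Proof of Theorems \ref{thm:main} and \ref{thm:noise}}
Fix $r$. If $r=1$, assume that $\cS_2$ was found correctly and that $k_1\ge1$, since $k_1=0$ forces $\cS_1=\emptyset$.

\paragraph{Accuracy.}
With exact values or bounded noise, every test is accurate, because a difference involves at most four queries. With Gaussian noise, the error in a difference is a centered normal variable of variance at most $4\sigma^2/N_r$. The bound $\Prob(|Z|\ge x)\le2e^{-x^2/2}$ for a standard normal $Z$ gives
\begin{equation}\label{eq:gauss}
\Prob(\text{a test is inaccurate})\le2|\cG_r|\exp\Big(-\frac{N_r\tau_r^2}{8\sigma^2}\Big).
\end{equation}
This is at most $1/10$. The event is independent of the pools and of the errors in other tests.

\paragraph{The vote.}
Fix a candidate $u\in\cC_r$, and let $\cQ_1,\dots,\cQ_{m_r}$ be the pools. Define
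\[
X_j=\begin{cases}
0&\text{if }u\notin\cQ_j,\\
+1&\text{if $u\in\cQ_j$, no other active candidate lies in $\cQ_j$, and test $j$ is accurate},\\
-1&\text{otherwise}.
\end{cases}
\]
If $X_j=1$, then by \eqref{eq:test} test $j$ is positive exactly when $u$ is active. So $u$ is classified correctly whenever $\sum_jX_j>0$, whatever the other tests return.

The $X_j$ are independent. This holds for adversarial bounded noise too, since $X_j$ then depends only on $\cQ_j$. We have $\Prob(X_j\ne0)=q_r$. By Lemma \ref{lem:isolate} and the accuracy bound, $\Prob(X_j=-1\mid X_j\neq0)\le1/5$. Therefore
\begin{equation}\label{eq:moment}
\E\,2^{-X_j}\le1-q_r+q_r\Big(\frac45\cdot\frac12+\frac15\cdot2\Big)=1-\frac{q_r}5 .
\end{equation}
By Markov's inequality,
\[
\Prob\Big(\sum_jX_j\le0\Big)\le\E\,2^{-\sum_jX_j}\le e^{-m_rq_r/5}\le\delta/d^r .
\]
A union bound over the at most $d^r$ candidates shows that \textsc{Vote}$(r)$ returns $\cE_r$ with probability at least $1-\delta$. Before repetitions it makes $2^r|\cG_r|m_r$ queries. Substituting $q_2^{-1}=441k\rho_m$ and $q_1^{-1}=10k_1$ gives the stated counts. \qed

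\subsection{Proof of Lemma \ref{lem:smooth}}
We show that Assumption \ref{as:two} holds with constants $(D_2/2,h_2)$, and Assumption \ref{as:one} with constants $(D_1/4,h_1/4)$. This suffices. If the new length is at least $\lambda_r$, then Lemma \ref{lem:signal} gives $\max_{\cG_r}|\psi_u|\ge4\tau_r$. Otherwise both original constants exceed the new ones, and Lemma \ref{lem:signal} with the original constants gives a larger bound.

\paragraph{Bivariate terms.}
Take a point where the mixed derivative has magnitude at least $D_2$, and an axis-parallel square of side $h_2$ in $[-1,1]^2$ containing it. On this square the magnitude is at least $D_2-2B_3h_2\ge D_2/2$.

\paragraph{Univariate terms.}
After a change of sign, take $x_0$ with $\phi_p'(x_0)\ge D_1$. Since $h_1\le1$, one of the two segments $x_0\pm\theta h_1$, $0\le\theta\le1$, lies in $[-1,1]$. Let $\ell(\theta)$ be the tangent line of $\phi_p'$ at $x_0$, evaluated along this segment. It differs from $\phi_p'$ by at most $B_3h_1^2/2\le D_1/4$.

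If $\ell(1/4)\ge D_1/2$, then $\ell\ge D_1/2$ on $[0,1/4]$. Otherwise $\ell$ is decreasing and $\ell(3/4)=3\ell(1/4)-2\ell(0)<-D_1/2$, so $\ell\le-D_1/2$ on $[3/4,1]$. In either case $|\phi_p'|\ge D_1/4$ on an interval of length $h_1/4$. \qed

\section{Proofs for Section \ref{sec:walk}}
\subsection{Proof of Theorem \ref{thm:walk}}
There are at most $6m$ tests, each of $2|\cG_1|$ queries. Suppose first that all tests are accurate, as they are for exact values and bounded noise.

\paragraph{Probes.}
If $\cU\cap\cS_1=\emptyset$, a probe of $\cU$ is negative by \eqref{eq:test}. If $p\in\cU\cap\cS_1$, group the subsets of $\cU$ into pairs $\cA$ and $\cA\cup\{p\}$, where $p\notin\cA$. By Lemma \ref{lem:identity}, $\Delta_{\cA\cup\{p\}}-\Delta_\cA=\psi_p$. So one of the two differences has magnitude at least $2\tau_1$ somewhere on $\cG_1$, and its test is positive. The probe is thus positive with probability at least $1/2$.

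It follows that the walk descends to $w$ only if $\cU_w\cap\cS_1\ne\emptyset$. In particular $\widehat{\cS}_1\subseteq\cS_1$, and we may assume $\cS_1\ne\emptyset$. Call a step \emph{unlucky} if it starts at an internal vertex $v$ with $\cU_v\cap\cS_1\ne\emptyset$ and all six probes are negative. Given the past, a step is unlucky with probability at most $1/8$. The number $W$ of unlucky steps therefore satisfies $\E\,2^W\le(9/8)^m$.

\paragraph{Counting steps.}
The walk stays in the subtree formed by the paths from the root to $\cS_1$. The number $M$ of edges in this subtree satisfies
\[
L\le M\le\sum_{i=1}^L\min\{2^i,k_1\}\le2k_1+k_1\big(L-\lfloor\log_2k_1\rfloor\big)\le k_1\log_2(16d_1/k_1)\le m/9 .
\]
Suppose that some element of $\cS_1$ is still missing after $m$ steps. Then every step that stays at the root is unlucky. So each step is a descent, an unlucky step, or an ascent from a vertex $v$ that leaves $\cU_v\cap\cS_1$ empty. After a step of the third kind, $v$ is never entered again. There are thus at most $M$ such steps, and at most $M+W$ ascents in all. Descents outnumber ascents by at most $L\le M$. Adding the three kinds gives
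\[
m\le(2M+W)+W+M\le m/3+2W,
\]
so $W\ge m/3$. By Markov's inequality, this has probability at most $(9/8)^m2^{-m/3}\le e^{-m/10}$.

\paragraph{Stochastic noise.}
By \eqref{eq:gauss} with the stated number of repetitions, each test is inaccurate with probability at most $\delta/(6m)$. Consider a modified run in which the errors of every inaccurate test are replaced by zero. The argument above applies to that run, and it differs from the actual run with probability at most $\delta$. \qed

\end{document}
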